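# Index Policies Pay the Iterated Logarithm on Every Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of lil'UCB contains the term $\mathbf H_3=\sum_i\Delta_i^{-2}\log\log\Delta_i^{-2}$. Later algorithms essentially pay only the largest summand, so lil'UCB is not optimal among all best arm procedures. We prove that the whole sum is unavoidable for procedures that, like lil'UCB, compute each arm's index from that arm's own samples. The index and the stopping rule are otherwise arbitrary. We also find the sharp constants in the limit of many arms and small error probability. Over all instances the best coefficient of $\mathbf H_3$ is $2$. When all suboptimal arms have the same mean it is $\frac12\big(1-\sqrt2+\sqrt{2\sqrt2-1}\big)^2=0.4399\ldots$. Finally, any such procedure with the high probability guarantee of lil'UCB has an expected sample size that is at least doubly exponential in the number of arms, on an instance whose gaps all equal $1/2$.

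## 1 Introduction

This paper determines how far the guarantee of lil'UCB [1] can be improved by changing its confidence bound and its stopping rule. There are $n$ arms with unknown means $\mu_1,\dots,\mu_n\in[0,1]$, and a pull of arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward. A procedure must output the unique best arm $i^*$ with probability at least $1-\delta$. Write $\Delta_i=\mu_{i^*}-\mu_i$, $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$ and $\ell(\Delta)=\log\log(e^e/\Delta^2)$, and put
$$\mathbf H_1=\sum_{i\ne i^*}\frac1{\Delta_i^2},\qquad \mathbf H_3=\sum_{i\ne i^*}\frac{\ell(\Delta_i)}{\Delta_i^2},\qquad \mathbf G=\frac{\ell(\Delta_{\min})}{\Delta_{\min}^2}.$$

Mannor and Tsitsiklis [2] showed that order $\mathbf H_1\log(1/\delta)$ samples are needed. Exponential-gap elimination [3] and lil'UCB use $O(\mathbf H_1\log(1/\delta)+\mathbf H_3)$. Farrell [4] proved that the iterated logarithm is necessary with two arms, and from this [1] inferred a lower bound of $(2-4\delta)\mathbf H_3$ with $n$ arms. Chen and Li [5] refuted the inference with a procedure whose expected sample size is
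$$O\Big(\mathbf H_1\log(1/\delta)+\mathbf G+\sum_{i\ne i^*}\Delta_i^{-2}\log\log\min\{n,\Delta_i^{-1}\}\Big).$$
After further progress in [6], the gap-entropy conjecture was proved in 2026 [7] (see also [8]). It determines the unrestricted complexity up to constant factors and an additive $\mathbf G$.

These improvements come from elimination schemes that pool information across arms to decide what to sample. In lil'UCB, an arm's index depends only on its own rewards and changes only when it is pulled. As [1] points out, this is what allows each step to run in $O(\log n)$ time. We call any procedure that samples in this way an *index procedure*, and we ask whether a better index could remove $\mathbf H_3$.

It cannot, even on the *1-sparse* instances used as a benchmark in [1], where all suboptimal arms have the same gap $\Delta$. As $\Delta\to0$, unrestricted procedures solve these with $O(\mathbf G)$ samples. We show that index procedures need about $0.44\,n\mathbf G$, and that this constant is attained. Over all instances the sharp coefficient of $\mathbf H_3$ is $2$. So a high probability form of the lower bound asserted in [1] holds, with nearly the same constant, for the class to which lil'UCB belongs.

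The constant $0.44$ can be explained informally. Measure sample counts in units of $2\mathbf G$, and let $m\approx\log(1/\Delta)$ be the number of scales. Normally the best arm needs one unit before the procedure can stop. An index can also force all arms to reach the same count at certain checkpoints. If there are $m^{x^2}$ checkpoints, a test made at a checkpoint needs only $x^2$ units, so checkpoints cost at most $x^2$ units per arm. In return, a confidence bound has to hold only over the $m^{1-x^2}$ scales between checkpoints, and it can be narrowed by the factor $\rho=\sqrt{1-x^2}$. While the best arm collects its unit, every other arm then collects $\rho^2/(1+\rho)^2$ units. The two costs balance when $x=\rho/(1+\rho)$. Our main theorem says that no index does better.

The closest work is that of Gore and Kalyanakrishnan [9], who study essentially the same sampling rules and prove that they cannot have polylogarithmic regret. Like them, we use the fact that the order in which two arms are pulled is unaffected by the other arms. Describing this order by running minima is classical for the Gittins index [10], and Li, Fan and Hong [11] use the associated crossing times to prove guarantees for UCB rules. Balagopalan et al. [12] show that two particular best arm algorithms may never stop. To our knowledge, no earlier lower bound shows that the sum $\mathbf H_3$ is necessary for all index procedures.

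## 2 Lower Bounds

Let $X_{i,1},X_{i,2},\dots$ be the rewards of arm $i$, and let $\widehat\mu_{i,s}$ be the mean of the first $s$. Each arm may have a random seed $\xi_i$. The seeds are independent of the rewards and, unless stated otherwise, of each other.

In an index procedure, the index of arm $i$ after $s\ge0$ pulls is
$$I_i(s)=f_{i,s}(\xi_i,X_{i,1},\dots,X_{i,s}),$$
where the measurable functions $f_{i,s}$ may depend on $n$ and $\delta$. An index is an extended real number or, to allow secondary criteria, a fixed-length vector of them ordered lexicographically. Each round pulls the arm with the largest index, with ties going to the smallest label.

The stopping time $T$ and the output $\widehat i$ may use all observations, all seeds and further randomness. We set $\widehat i=0$ if $T=\infty$. We write $T_i(t)$ for the number of pulls of arm $i$ by time $t$, and $T_i=T_i(T)$.

A procedure is *$\delta$-correct* if $\mathbb P(\widehat i=i^*)\ge1-\delta$ on every instance with a unique best arm. It *has budget $B$* on an instance if
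$$\mathbb P(T\le B,\ \widehat i=i^*)\ge1-\delta .$$
This is the form of guarantee in [1, Theorem 2]. For fixed $\delta$, that theorem gives lil'UCB the budget $A\mathbf H_3$ with $A$ independent of $n$.

Let $x_*=\frac12\big(1-\sqrt2+\sqrt{2\sqrt2-1}\big)$. It is the unique root in $(0,1)$ of
$$\frac{x^2}{(1-x)^2}=1-x^2. \tag{1}$$
Put $c_*=2x_*^2=0.4399\ldots$.

**Theorem 1.** *Let $n\ge2$, $\delta\in(0,1/8)$ and $c<(1-8\delta)c_*$, and let $\Delta_0$ be sufficiently small. Every $\delta$-correct index procedure fails to have budget $c\,\mathbf H_3$ on some 1-sparse instance with gap in $[\Delta_0^2,\Delta_0]$.*

On these instances $\mathbf H_3=(n-1)\mathbf G$, so index procedures lose a factor of order $n$ against [5]. If a procedure must be efficient on all instances, the coefficient is larger, even when generous additive terms are allowed.

**Theorem 2.** *Let $\delta\in(0,1/4)$, $0\le c<2-\frac{4\delta}{1-2\delta}$ and $1\le A_n=o(n^{1/3})$. For all large $n$, no index procedure has budget*
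$$c\,\mathbf H_3+A_n(\mathbf H_1+\mathbf G)$$
*on every instance. This holds even if the arms share their seeds.*

By [5] and Markov's inequality, an unrestricted procedure has this budget with $c=0$ and $A_n=O_\delta(\log\log n)$.

The third result shows that no index procedure satisfies the bound of [1] in expectation.

**Theorem 3.** *For each $\delta\in(0,1/8)$ there are $c,C>0$ with the following property. Let $n\ge2$ and $A\ge1$, and suppose an index procedure has budget $A\mathbf H_3$ on every instance. Then on some instance with one mean equal to $1$ and all others equal to $1/2$,*
$$\mathbb E[T]\ge\exp\big(e^{cn/A}-Cn\big).$$

The procedure of [5] has $\mathbb E[T]=O_\delta(\mathbf H_3)$ everywhere, which is $O_\delta(n)$ on this instance.

## 3 Procedures

Two deterministic index procedures match Theorems 1 and 2. The first is a retuning of lil'UCB with the LIL stopping rule of [1, Section 5].

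> **Procedure A.** Let $\varepsilon\in(0,1)$ and $\Lambda=\log(Cn/\delta)$, with $C=C(\varepsilon)\ge e$ large. Put $U(s)=(1+\varepsilon)\sqrt{2(\log\log(es)+\Lambda)/s}$.
>
> **Index:** $I_i(0)=\infty$ and $I_i(s)=\widehat\mu_{i,s}+(1+\varepsilon)U(s)$.
>
> **Stop** and output $i$ once all arms have been pulled and, for all $j\ne i$,
> $$\widehat\mu_{i,T_i(t)}-U(T_i(t))>\widehat\mu_{j,T_j(t)}+U(T_j(t)).$$

**Theorem 4.** *For all $n\ge 2$ and $\delta\in(0,1)$, Procedure A has budget $2(1+\varepsilon)^6\mathbf H_3+C_\varepsilon(\mathbf H_1\log(n/\delta)+\mathbf G)$ on every instance.*

The second procedure uses checkpoints. Its stopping rule pools the suboptimal arms, in the spirit of the fraction test of [5].

> **Procedure B.** Let $\varepsilon>0$ be small and $r_0$ large. Put
> $$x=x_*,\qquad\rho=\sqrt{1-x^2},\qquad\sigma^2=1+\tfrac9{n-1},\qquad\lambda=(1+4\varepsilon)\sigma .$$
> Put $M_0=0$ and, for $k\ge1$, $M_k=\lceil\exp(k^{1/x^2})\rceil$ and $K_k=x^{-2}\log k$.
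>
> **Index:** $I_i(0)=(0,0)$. For $s\ge1$ in the $k$th window $[M_{k-1},M_k)$,
> $$I_i(s)=\big(-k,\ \widehat\mu_{i,s}+\lambda\rho\sqrt{2K_k/s}\big).$$
>
> **Tests:** A test is a pair $(t,L)$. The ordinary tests are $(\lceil(1+\varepsilon)^r\rceil,\log r)$ for $r\ge r_0$. The checkpoint tests are $(M_k,\log k)$ for $k\ge r_0$. Let $t'=\lceil t/9\rceil$, $z=\sigma\sqrt{2L/t}$ and $\bar\mu=\frac1{n-1}\sum_{j\ne i}\widehat\mu_{j,t'}$. Arm $i$ passes if
> $$\widehat\mu_{i,t}-\bar\mu\ge(1+3\varepsilon)z\qquad\text{and}\qquad\max_{j\ne i}\widehat\mu_{j,t'}-\bar\mu\le\varepsilon z.$$
>
> **Stop** and output $i$ once it passes a test whose samples have all been drawn. As a fallback, also output $i$ if all arms have $M_k$ samples, $k\ge1$, and for all $j\ne i$,
> $$\widehat\mu_{i,M_k}-\widehat\mu_{j,M_k}>2\sqrt{\log(8nk^2/\delta)/M_k}.$$

**Theorem 5.** *For all $n\ge2$ and $\delta\in(0,1)$ there are $\varepsilon,r_0$ such that Procedure B is $\delta$-correct and has budget $\big(c_*+\frac{24}{n-1}\big)\mathbf H_3$ on every 1-sparse instance with sufficiently small gap.*

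The upper and lower constants therefore agree as $n\to\infty$ and then $\delta\to0$. For fixed $\delta$ they differ by a factor $1-O(\delta)$, which we do not resolve.

## 4 Proofs of Theorems 1–3

We begin with two lemmas on changes of measure and two on index procedures. Given a vector of means and an arm $i$, let $\mathbb P_d$ be the law obtained by adding $d$ to $\mu_i$. Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *If an event $E$ depends on the rewards of arm $i$ only through the first $\lfloor N\rfloor$, then*
$$\mathbb P_0(E)\ge\Phi\big(\Phi^{-1}(\mathbb P_d(E))-|d|\sqrt N\big)\qquad\text{and}\qquad|\mathbb P_d(E)-\mathbb P_0(E)|\le|d|\sqrt N.$$

*Proof.* The likelihood ratio is monotone in the sum of these rewards, so the first bound is the Neyman–Pearson lemma. The second follows by symmetry, since $\Phi$ is 1-Lipschitz. ∎

This has two consequences for a $\delta$-correct procedure. First, with ties allowed,
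$$\mu_j=\max_i\mu_i<1\quad\Longrightarrow\quad\mathbb P(T<\infty,\ \widehat i\ne j)\le\delta. \tag{2}$$
To see this, raise $\mu_j$ by $d$, apply Lemma 1 to $\{T\le t,\widehat i\ne j\}$, and let $d\downarrow0$ and then $t\to\infty$. Second, lowering the best mean by $\Delta_{\min}$ and using (2) and Lemma 1 gives
$$\Delta_{\min}\le\eta/\sqrt N\quad\Longrightarrow\quad\mathbb P(\widehat i=i^*,\ T_{i^*}\le N)\le\delta+\eta. \tag{3}$$

The next lemma is a counting form of Farrell's bound. It uses the argument by nearly disjoint events from [5, 6, 7], keeping the sharp exponent. A *scale* is an interval $[2^r,2^{r+1})$ with $r\in\mathbb Z$.

**Lemma 2.** *Let $\nu\in\{0,1,\dots,\infty\}$ be a random variable such that $\{\nu\le s\}$ depends on the rewards of arm $i$ only through the first $s$. Suppose $\mathbb P_0(\nu<\infty)\le p$, and let $\eta\in(0,1)$ and $L\ge1$. Call $d\ne0$ fast if*
$$\mathbb P_d(\nu\le2L/d^2)\ge p+\eta.$$
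*Then at most $\exp(L+C_\eta\sqrt L)$ scales contain the absolute value of a fast $d$.*

*Proof.* Pick one fast $d$ for each such scale, and let $E_d=\{\eta^2/(4d^2)<\nu\le2L/d^2\}$. Lemma 1 gives $\mathbb P_d(\nu\le\eta^2/(4d^2))\le p+\eta/2$, so $\mathbb P_d(E_d)\ge\eta/2$. By Lemma 1 again,
$$\mathbb P_0(E_d)\ge\Phi\big(\Phi^{-1}(\eta/2)-\sqrt{2L}\big)\ge\exp(-L-C'_\eta\sqrt L).$$
On $E_d$ we have $\eta/2<|d|\sqrt\nu\le\sqrt{2L}$, so each outcome lies in $O(\log(2L/\eta))$ of these events. Summing their $\mathbb P_0$-probabilities proves the claim. ∎

Add to each seed an independent uniform variable $V_i$. Define the *key* $Y_i(s)=(I_i(s),-i,V_i)$, ordered lexicographically. The procedure always pulls the arm with the largest key, and keys of different arms never coincide. For $s\ge1$ let $J_i(s)=\min_{u<s}Y_i(u)$.

**Lemma 3.** *Let $j\ne i$. If the $s$th pull of arm $i$ is made and $J_j(u)>J_i(s)$, then the $u$th pull of arm $j$ was made before it.*

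*Proof.* At one of its first $s$ pulls, arm $i$ was selected with key $J_i(s)$. If arm $j$ had $v$ samples at that moment, then $Y_j(v)<J_i(s)<J_j(u)$. Hence $v\ge u$. ∎

For a threshold $\zeta$ in the space of keys, let $\tau_i=\min\{s\ge0:Y_i(s)\le\zeta\}$, with $\min\emptyset=\infty$. The law of $\tau_i$ depends on the instance only through $\mu_i$. For a scalar $\theta$ and a real $N>0$, define
$$q(\theta,N)=\max_i\ \mathbb P_{\mu_i=\theta}(\tau_i<N).$$

Given $\theta$, $N$ and $a\in(0,1)$, we can choose $\zeta$ so that $q(\theta,N)=a$. Indeed, $\{\tau_i<N\}=\{J_i(\lceil N\rceil)\le\zeta\}$, and the law of $J_i(\lceil N\rceil)$ has no atoms because of $V_i$. Taking quantiles one coordinate at a time gives a threshold $\zeta_i$ at which this event has probability $a$. Take $\zeta=\min_i\zeta_i$.

From now on $\eta>0$ is small, and
$$\gamma=2\delta+\eta,\qquad a=2\gamma,\qquad\kappa=2(a+\eta)=8\delta+6\eta.$$

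**Lemma 4.** *Assume that the seeds are independent and $\kappa<1$. Let $S$ be a nonempty set of arms with common mean $\theta'$, and let $i\notin S$. If $\mathbb P(\tau_i<N)\ge a$ and $\mathbb P(T\le B,\ T_i>N)\ge1-\gamma$, then*
$$q\Big(\theta',\frac B{(1-\kappa)|S|}\Big)\ge a+\eta.$$

*Proof.* Suppose $\tau_i<N<T_i$ and $T\le B$. Then arm $i$ was selected with a key at most $\zeta$. At that moment every other key was below $\zeta$, so each $j\in S$ had at least $\tau_j$ samples. Hence the event $F=\{\sum_{j\in S}\tau_j\le B\}$ occurs. Since $F$ is independent of $\tau_i$,
$$\mathbb P(\tau_i<N)\,\mathbb P(F)\ge\mathbb P(\tau_i<N)-\gamma\ge\tfrac12\mathbb P(\tau_i<N).$$
Thus $\mathbb P(F)\ge1/2$. On $F$, at least $\kappa|S|$ arms of $S$ satisfy $\tau_j<B/((1-\kappa)|S|)$. Some arm therefore satisfies this with probability at least $\kappa/2=a+\eta$. ∎

### Proof of Theorem 1

We apply Lemma 4 along chains of instances, in which the suboptimal mean of one instance is the best mean of the next. This produces a single threshold $\zeta$ whose crossing times are fast on more scales than Lemma 2 permits.

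**Step 1: Parameters.** Choose $\eta>0$ with $\kappa<1$ and $y\in(0,x_*)$ such that $2y^2(1-\kappa)>c$. For $z>y$ put $\rho_z=zy/(z-y)$. By (1), $y^2/(1-y)^2<1-y^2$. We can therefore choose $y<z_1<z_2<1$, with $z_1$ near $y$ and $z_2$ near $1$, so that $\rho_{z_2}^2<1-z_1^2$. Next choose an integer $h\ge1$ and a number $\alpha$ such that
$$R:=\rho_{z_2}+\rho_{z_1}(y/z_2)^h\qquad\text{satisfies}\qquad R^2<\alpha<1-z_1^2.$$

Let $\varphi=y/z_1$, $m=\lfloor\log\Delta_0/(4\log\varphi)\rfloor$ and $K=\log m$. Asymptotic notation refers to $m\to\infty$, with $n$ and the parameters above fixed. Every $\Delta\in[\Delta_0^2,\Delta_0]$ has $\ell(\Delta)=K+O(1)$. Suppose the conclusion of the theorem fails. Then, for large $m$, the procedure has budget
$$B(\Delta)=2y^2(1-\kappa)(n-1)K/\Delta^2$$
on every 1-sparse instance with gap $\Delta$ in this range.

**Step 2: Moves.** A *state* is a pair $(\theta,w)$, and we put $Q(\theta,w)=q(\theta,2K/w^2)$. For $z\in\{z_1,z_2\}$, a *$z$-move* is
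$$(\theta,w)\longmapsto(\theta',w')=(\theta-zw,\ zw/y).$$
It preserves $\theta+\rho_zw$. Its *gap* is $\Delta=zw$ and its *floor* is $\theta'$.

Call the move *blocked* if, for some $i$, the instance with $\mu_i=\theta'+\Delta$ and all other means $\theta'$ satisfies
$$\mathbb P(\widehat i=i,\ T_i\le2z^2K/\Delta^2)\ge\delta+\eta.$$
This notion does not involve $\zeta$. For an unblocked move with gap in $[\Delta_0^2,\Delta_0]$,
$$Q(\theta,w)\ge a\quad\Longrightarrow\quad Q(\theta',w')\ge a+\eta. \tag{4}$$
To prove this, let $i$ attain the maximum in $Q(\theta,w)$ and put $N=2K/w^2=2z^2K/\Delta^2$. On the instance above, $\mathbb P(T\le B(\Delta),\ T_i>N)\ge1-\gamma$. Apply Lemma 4 with $S$ the set of all other arms, noting that $B(\Delta)/((1-\kappa)(n-1))=2K/w'^2$.

Blocked moves are rare. Fix a floor $\theta'\in[1/4,3/4]$ and an arm $i$, and take as base the instance with all means $\theta'$. Let $\nu=T_i$ on $\{\widehat i=i\}$ and $\nu=\infty$ otherwise. By (2), Lemma 2 applies with $p=\delta$ and $L=z^2K$. Summing over $i$,
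$$\text{the gaps of blocked $z$-moves with floor $\theta'$ meet at most $m^{z^2+o(1)}$ scales,} \tag{5}$$
uniformly in $\theta'$.

**Step 3: A random tree of moves.** Draw $\Theta$ uniformly from $[1/3,2/3]$ and, independently, $k_0$ uniformly from $\{6m+1,\dots,7m\}$. Let $W=\lfloor m^\alpha\rfloor$. The *trunk* consists of the states
$$(\theta_k,w_k)=(\Theta-\rho_{z_1}\varphi^k,\ \varphi^k),\qquad k=k_0,k_0-1,\dots,k_0-W.$$
Each is obtained from the previous one by a $z_1$-move. From each trunk state grow a *branch* of $h$ successive $z_2$-moves, and call its last state $(\theta_k^+,w_k^+)$.

Every gap in this tree is within a constant factor of $\varphi^k$ for some $k\in[5m,7m]$. For large $m$, all gaps therefore lie in $[\Delta_0^2,\Delta_0]$ and all means lie in $[1/4,3/4]$.

Fix the position of a $z$-move in the tree, relative to the root. Its gap is $g\varphi^{k_0}$ for a nonrandom $g$. Given $k_0$, its floor has density at most $3$. Each scale contains $g\varphi^k$ for only $O(1)$ integers $k$. By (5), the move is blocked with probability at most
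$$\frac3m\int_{1/4}^{3/4}\#\{k\in(6m,7m]:\text{ the $z$-move with floor $\theta'$ and gap $g\varphi^k$ is blocked}\}\,d\theta'\le m^{z^2-1+o(1)},$$
uniformly over positions.

The expected number of blocked trunk moves is thus at most $m^{\alpha+z_1^2-1+o(1)}=o(1)$. The expected fraction of branches containing a blocked move is at most $hm^{z_2^2-1+o(1)}=o(1)$. Fix values of $\Theta$ and $k_0$ for which the trunk and at least $W/2$ branches contain no blocked move. Call these branches *good*.

**Step 4: Too many fast scales.** Choose $\zeta$ so that $Q(\theta_{k_0},w_{k_0})=a$. Applying (4) along the trunk and then along a good branch gives $Q(\theta_k^+,w_k^+)\ge a+\eta$.

Put $d_k=\theta_{k_0}-\theta_k^+$. Every move lowers $\theta$, and the last move of the branch lowers it by $yw_k^+$. Also $w_k^+=(z_2/y)^hw_k$. The invariant in Step 2 now gives
$$yw_k^+\le d_k\le\Theta-\theta_k^+=\rho_{z_1}w_k+\rho_{z_2}(w_k^+-w_k)\le Rw_k^+.$$
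In particular, the numbers $d_k$ of the good branches meet $\Omega(m^\alpha)$ scales.

Let $N_0=2K/w_{k_0}^2$. Define $\nu_j=\tau_j$ if $\tau_j<N_0$, and $\nu_j=\infty$ otherwise. When arm $j$ has mean $\theta_{k_0}$, we have $\mathbb P(\nu_j<\infty)\le a$. Moreover,
$$2K/(w_k^+)^2\le\min\{N_0,\ 2R^2K/d_k^2\}.$$
So for every good branch there is an arm $j$ for which $-d_k$ is fast in Lemma 2, with $\nu=\nu_j$, $p=a$ and $L=R^2K$. Over all $n$ arms, that lemma allows only $m^{R^2+o(1)}$ scales. Since $R^2<\alpha$, this is a contradiction for large $m$. ∎

### Proof of Theorem 2

The idea is that each arm must be sampled as though it were the only competitor of the best arm. Write $A=A_n$, and suppose that the stated budget is attained for arbitrarily large $n$. Choose $K=K_n\ge\log\log n$ with $K/A\to\infty$ and $A^2K/n\to0$; for example, $K=n^{1/3}$. Let $m=\lceil e^K\rceil$, and consider the $m$ gaps $\Delta=2^{-r}$ with $m<r\le2m$. Each satisfies $\ell(\Delta)=K+O(1)$ and $\Delta^{-2}\ge n$. Fix $\eta$ with $\gamma<1/2$.

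**Step 1: One competitor.** For $j\ge3$, consider the instance with $\mu_1=1/2$, $\mu_j=1/2-\Delta$ and all other means $0$. For large $n$ its budget is at most $N=\lceil4AK/\Delta^2\rceil$.

Apply Lemma 2 to arm $j$ at the base $\mu_j=1/2$, with $\nu=T_j$ on $\{\widehat i=1\}$ and $\nu=\infty$ otherwise. By (2) we may take $p=\delta$, and we take $L=(1-\eta)K$. For each $j$, only $o(m)$ of the shifts $-\Delta$ are fast. By averaging, we can fix $\Delta$ and a set $S\subset\{3,\dots,n\}$ of size $(1-o(1))n$ such that $-\Delta$ is fast for no $j\in S$.

Put $u=\lfloor2L/\Delta^2\rfloor+1$, and let $j\in S$. With probability at least $1-\gamma$ we have $T\le N$ and $T_j\ge u$, and hence $T_1<N$. By Lemma 3,
$$\mathbb P\big(J_j(u)>J_1(N)\big)\ge1-\gamma. \tag{6}$$
This event involves only the seeds and the rewards of arms $1$ and $j$. So (6) holds whatever the other means are.

**Step 2: Many competitors.** Now let
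$$\mu_1=\tfrac12,\qquad\mu_2=\tfrac12-\eta/\sqrt N,\qquad\mu_3=\dots=\mu_n=\tfrac12-\Delta.$$
Here $\mathbf G=O(AK^2/\Delta^2)$, so the budget satisfies
$$B\le\frac{cnK+O(An)+O(A^2K^2)}{\Delta^2}=(c+o(1))\frac{nK}{\Delta^2}.$$
By (3), the event $F=\{T\le B,\ T_1>N\}$ has probability at least $1-\gamma$.

Let $Z$ count the arms $j\in S$ for which the event in (6) fails. Since $\mathbb EZ\le\gamma|S|$, some outcome in $F$ has $Z\le\gamma|S|/(1-\gamma)$. On that outcome, Lemma 3 shows that each of the other arms of $S$ is pulled at least $u$ times. Therefore
$$B\ge\frac{1-2\gamma}{1-\gamma}\,|S|\,u,\qquad\text{and so}\qquad c\ge2(1-\eta)\frac{1-2\gamma}{1-\gamma}.$$
Letting $\eta\to0$ gives $c\ge2-\frac{4\delta}{1-2\delta}$, a contradiction. ∎

### Proof of Theorem 3

Fix $\eta$ with $\kappa<1$, and put $c=\eta^2(1-\kappa)/24$ and $N_k=64n\cdot4^k$. Let $m\ge0$ be the largest integer with
$$K:=\ell(\eta/\sqrt{N_m})\le cn/A.$$
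If no such integer exists, or if $n=2$, the claimed bound is below $1/2$ for large $C$. It then holds because $\mathbb P(T=0)\le2\delta$ by (2). In the remaining case, maximality gives $N_m\ge\frac14\eta^2e^{-e}\exp(e^{cn/A})$.

**Step 1: A threshold that is crossed early.** Let $\theta_m=1/2$ and $\theta_{k-1}=\theta_k-\sqrt{n/N_k}$, so that $\theta_0\in[3/8,1/2]$. Choose $\zeta$ with $q(\theta_m,N_m)=a$. We show by downward induction that $q(\theta_k,N_k)\ge a$ for all $k\ge0$.

Suppose this holds for some $k\ge1$, and let arm $i$ attain the maximum. Give arm $i$ mean $\theta_k$, one other arm mean $\theta_k-\eta/\sqrt{N_k}$, and the remaining $n-2$ arms mean $\theta_{k-1}$. The budget on this instance is at most $B=2AKN_k/\eta^2$. By (3), $\mathbb P(T\le B,\ T_i>N_k)\ge1-\gamma$. Since $n-2\ge n/3$,
$$\frac B{(1-\kappa)(n-2)}\le\frac{N_k}4=N_{k-1}.$$
Lemma 4 completes the induction. Thus some arm $j$ has $\mathbb P(\tau_j<64n)\ge a$ when its mean is $\theta_0$.

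**Step 2: A long wait for the best arm.** Give arm $j$ mean $\theta_0$ and all other arms mean $1/2$. At least two arms tie for the largest mean, so (2) gives $\mathbb P(T<\infty)\le2\delta$. Fix $i\ne j$ and let
$$E=\{\tau_j<64n,\ \tau_i\ge N_m,\ T>N_m\}.$$
By independence and $a<1/2$, we have $\mathbb P(E)\ge a(1-a)-2\delta\ge\eta$.

When $\tau_i\ge N_m$, the key of arm $i$ exceeds $\zeta$ in each of the first $N_m$ rounds. Arm $j$ is then pulled at most $\tau_j$ times in those rounds. Hence $E$ depends on the rewards of arm $j$ only through the first $64n$.

Now raise $\mu_j$ to $1$. By Lemma 1, $E$ still has probability at least $\Phi(\Phi^{-1}(\eta)-8\sqrt n)\ge e^{-C'n}$. So $\mathbb E[T]\ge N_me^{-C'n}$, as required. ∎

## 5 Proofs of Theorems 4 and 5

Both proofs split time into geometric blocks, as in the finite LIL bound of [1]. The Gaussian maximal inequality gives, for all $u,L>0$,
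$$\mathbb P\Big(\exists s\in[u,(1+\varepsilon)u]:\ |\widehat\mu_{i,s}-\mu_i|\ge(1+\varepsilon)\sqrt{2L/s}\Big)\le2e^{-(1+\varepsilon)L}. \tag{7}$$
We denote the best arm by $1$. The arguments do not depend on how ties are broken.

### Proof of Theorem 4

Constants in this proof depend only on $\varepsilon$. For $j\ne1$, let $u_j$ be the least integer $u\ge1$ with
$$(1+\varepsilon)U(u)+\sqrt{2\Lambda/u}<\Delta_j.$$
The square of the left side is at most $\big(2(1+\varepsilon)^5\log\log(eu)+C'\Lambda\big)/u$. For $u=v/\Delta_j^2$ with $v\ge1$, we have $\log\log(eu)\le\ell(\Delta_j)+\log(1+\log v)$. Since $\log(1+\log v)=o(v)$,
$$u_j\le\big(2(1+\varepsilon)^6\ell(\Delta_j)+C''\Lambda\big)/\Delta_j^2. \tag{8}$$

Sum (7) over $u=(1+\varepsilon)^r$, $r\ge0$, with $L=\log\log(eu)+\Lambda$, and add one Gaussian tail bound for each $j$. If the constant in $\Lambda$ is large enough, then with probability at least $1-\delta$,
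$$|\widehat\mu_{i,s}-\mu_i|\le U(s)\ \text{ for all }i,s,\qquad\widehat\mu_{j,u_j}\le\mu_j+\sqrt{2\Lambda/u_j}\ \text{ for all }j\ne1.$$
On this event any output is correct. Also $I_j(u_j)<\mu_1\le I_1(s)$ for all $s$, so arm $j$ is pulled at most $u_j$ times.

Let $u=\max_ju_j$. The function $U$ is decreasing, and $U(Mu)^2\le U(u)^2(1+\log M)/M$ for $M\ge1$. So there is an integer $M=M(\varepsilon)$ with $(2+\varepsilon)U(Mu)<\varepsilon U(u)$. If arm 1 has $Mu$ samples and the largest index at time $t$, then for every $j\ne1$,
$$\widehat\mu_{j,T_j(t)}+U(T_j(t))\le\widehat\mu_{1,Mu}+(1+\varepsilon)U(Mu)-\varepsilon U(u)<\widehat\mu_{1,Mu}-U(Mu),$$
and the procedure stops. Hence $T\le\sum_ju_j+Mu$, and (8) finishes the proof. ∎

### Proof of Theorem 5

**Step 1: Correctness.** Fix any instance and an arm $i\ne1$, and let $D=\mu_1-\frac1{n-1}\sum_{j\ne i}\mu_j\ge0$. We bound the probability that $i$ passes a test $(t,L)$.

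Suppose $D\le2\varepsilon z$. The statistic $\widehat\mu_{i,t}-\bar\mu$ has mean at most $D$ and variance at most $\sigma^2/t$. So $i$ passes with probability at most $e^{-(1+\varepsilon)^2L}$. These terms sum to at most $2\sum_{r\ge r_0}r^{-(1+\varepsilon)^2}$.

Suppose $D>2\varepsilon z$. The statistic $\widehat\mu_{1,t'}-\bar\mu$ has mean $D$ and variance at most $9/t$, and passing requires it to be below $D/2$. This has probability at most $e^{-tD^2/72}\le72/(tD^2)$. All such tests have $tD^2>8\varepsilon^2\log r_0$. For large $r_0$, successive sizes in each family grow by a factor of at least $1+\varepsilon/2$. So these terms sum to $O_\varepsilon(1/\log r_0)$.

Both sums tend to zero as $r_0\to\infty$, uniformly over instances. Given $\varepsilon$, choose $r_0$ so that the probability that any suboptimal arm passes a test is at most $\delta/4$. The fallback errs with probability at most $\sum_k\delta/(8k^2)\le\delta/4$.

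Because of the first coordinate of the index, no arm goes beyond $M_k$ samples until all arms have $M_k$. By the strong law of large numbers, the fallback then ensures $T<\infty$ almost surely. The procedure is therefore $\delta/2$-correct.

**Step 2: A test that the best arm passes.** Let $\mu_1=\theta+\Delta$, let all other means be $\theta$, and let $\Delta\to0$. The procedure is invariant under a common shift of the rewards, so all estimates are uniform in $\theta$. Put $K=\ell(\Delta)$ and $N=2\lambda^2K/\Delta^2$.

The first ordinary test with size $t_1\ge N$ has $t_1\le(1+2\varepsilon)N$ and $L=K+O(1)$. Let $k$ satisfy $M_{k-1}<x^2N\le M_k$. Then $K_k=K+O(1)$, and the test at $M_k$ has $L=x^2K+O(1)$.

Of these two tests, take one with size $t=\min\{t_1,M_k\}$. In either case $\Delta\ge(1+4\varepsilon-o(1))z$. The sampling errors in the test are $O_P(t^{-1/2})=o_P(z)$. So arm 1 passes with probability tending to one. It remains to bound the time at which the samples for this test have been drawn.

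**Step 3: The index in window $k$.** Let $b=\lambda\rho\sqrt{2K_k}=(1+o(1))\rho\Delta\sqrt N$. In window $k$, the second coordinate of the index is $Z_i(s)=\widehat\mu_{i,s}+b/\sqrt s$.

The window is covered by $O(k^{1/x^2-1})=O(e^{\rho^2K_k})$ blocks of ratio $1+\varepsilon$. Apply (7) with $L=\rho^2K_k$, and put $\beta=1-(1+\varepsilon)/\lambda>0$. With probability tending to one,
$$Z_i(s)\ge\mu_i+\beta b/\sqrt s\qquad\text{for all $i$ and all $s$ in the window.}$$

Let $v\ge1$ be deterministic. For $s\le\beta^2v$ in the window, this bound gives $Z_i(s)\ge\mu_i+b/\sqrt v$. For $\beta^2v\le s\le v$, the maximal inequality shows that the sampling errors are uniformly $O_P(v^{-1/2})=o_P(b/\sqrt v)$. Hence
$$Z_i(s)\ge\mu_i+(1-o_P(1))\,b/\sqrt v\qquad\text{uniformly over $s\le v$ in the window.} \tag{9}$$
At a deterministic integer $v$ in the window we also have $Z_i(v)=\mu_i+(1+o_P(1))\,b/\sqrt v$.

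**Step 4: Counting the pulls.** Let the sampling rule run without stopping. We show that the following two statements hold with probability tending to one.

*Until arm 1 has $t$ samples, no other arm has more than $v=\lceil(1+2\varepsilon)x^2N\rceil$.* If $v\ge M_k$, this follows from $t\le M_k$. Otherwise $v$ lies in window $k$. By (1), $\rho/x=1+\rho$, so for $j\ne1$,
$$Z_j(v)=\theta+\Big(\frac{1+\rho}{\sqrt{1+2\varepsilon}}+o_P(1)\Big)\Delta.$$
With $s<t$ samples, arm 1 is either in an earlier window or, by (9), satisfies
$$Z_1(s)\ge\theta+\Big(1+\frac\rho{\sqrt{1+2\varepsilon}}-o_P(1)\Big)\Delta.$$
In both cases $I_1(s)>I_j(v)$.

*When arm 1 is selected for its $t$th pull, every other arm has at least $t'$ samples.* The count $t-1$ lies in window $k$. For small $\varepsilon$ and $\Delta$ we have $\Delta\le\frac43b/\sqrt t$, because $\rho>0.88$. Thus $Z_1(t-1)\le\theta+(\frac73+o_P(1))\,b/\sqrt t$. An arm $j\ne1$ with $s<t'$ samples has $s<t/9$. It is either in an earlier window or, by (9), satisfies $Z_j(s)\ge\theta+(3-o_P(1))\,b/\sqrt t$. In both cases $I_j(s)>I_1(t-1)$, so arm 1 would not be selected.

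Together with Step 2, these statements show that with probability tending to one,
$$T\le t+(n-1)v\le(1+2\varepsilon)(1+4\varepsilon)^2\sigma^2\big(2+c_*(n-1)\big)\mathbf G+n.$$
Finally,
$$\sigma^2\big(2+c_*(n-1)\big)=c_*(n-1)+2+9c_*+\frac{18}{n-1}<c_*(n-1)+24.$$
Choose $\varepsilon$ small in terms of $n$. For all small $\Delta$ we then have $T\le(c_*(n-1)+24)\mathbf G$ with probability at least $1-\delta/2$. Since the procedure is $\delta/2$-correct and $\mathbf H_3=(n-1)\mathbf G$, it has the stated budget. ∎
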